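# On the Undecidability of Merging Position Specific Score Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of position-specific score matrices (PSSMs) accepts a sequence if one of its matrices reaches a threshold somewhere in the sequence. Akutsu, Bannai, Miyano and Ott showed that fitting a PSSM or a mixture to examples is NP-hard when the motif length is part of the input. We ask whether a given mixture can be replaced by one PSSM of any length. To compare matrices of different lengths, we flank strings with a background letter. We prove that this question is undecidable, even for two PSSMs over the binary alphabet. More strongly, for every $N\ge2$, no algorithm distinguishes mixtures of $N$ PSSMs that are equivalent to a single PSSM from those that are equivalent to no smaller mixture. When a single equivalent PSSM exists, its least length is bounded by no computable function of the length of the mixture. The same lower bounds hold for circular strings and for two-way infinite sequences.

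## 1 Introduction

Position-specific score matrices (PSSMs) are a standard model of motifs in DNA and protein sequences [4]. When one matrix does not describe a family of sequences, a mixture of several is used. Akutsu, Bannai, Miyano and Ott [1] studied the derivation of both models from positive and negative examples. They proved that deriving one PSSM is NP-hard, but takes polynomial time for a fixed alphabet and motif length. They also proved that deriving two PSSMs is NP-hard even if the motif positions are known, and they asked for approximation algorithms.

All of these problems take the motif length as given. A modeller, however, may choose the length, and one long matrix can do the work of several short ones. In fact, every finite sample of flanked strings labelled by a mixture is fitted by a single PSSM that is long enough (Proposition 1). Whether a mixture is really needed therefore depends on all the strings that it labels. We study the following problem: *given a mixture of PSSMs, decide whether a single PSSM, of any length, accepts the same flanked strings.* We prove that it is undecidable for two PSSMs, over any alphabet with at least two letters. Both numbers are the smallest possible.

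We also consider approximation. For every $N\ge2$, we show that no algorithm distinguishes the case in which $N$ given PSSMs can be merged into one from the case in which none can be saved. Returning the input is therefore an optimal approximation algorithm for the number of PSSMs, whatever running time is allowed. Finally, the polynomial-time algorithm of [1] requires a bound on the length. We show that there is no computable bound on the length of the merged matrix. None of these results uses a complexity assumption.

## 2 Deriving a PSSM from a Mixture

Let $\Sigma$ be a finite alphabet containing the letters 0 and 1. A *sequence* is a map $x:\mathbb Z\to\Sigma$, and $x[i]$ is its letter at position $i$. For a string $S$, let $\langle S\rangle$ be the flanked sequence $\cdots000\,S\,000\cdots$.

**Definition 1 (PSSM and mixture)**
A PSSM $f$ of length $L$ assigns a real number $f_k(a)$ to each $0\le k<L$ and $a\in\Sigma$. Its score on $x$ at position $s$ is
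$$f(x,s)=\sum_{k=0}^{L-1}f_k(x[s+k]).$$
A *mixture* consists of PSSMs $f^1,\dots,f^N$ of a common length and a threshold $\Theta$. It *accepts* $x$ if $f^j(x,s)\ge\Theta$ for some $j$ and $s$. A single PSSM is the case $N=1$. Two mixtures, possibly of different lengths, are *equivalent* if they accept the same sequences $\langle S\rangle$.

Acceptance of $\langle S\rangle$ is the rule of [1] applied to $0^LS0^L$. Some such convention is necessary, since otherwise a long matrix has no window in a short string. Over $\{0,1\}$, the score of a PSSM is just an affine function of the bits in its window.

**Problem 1 (Merging of PSSMs)**
Given a mixture with integer entries and threshold, decide whether it is equivalent to a single PSSM.

We first note that a finite sample cannot refute mergeability, and that the problem is decidable if the length is given.

**Proposition 1.** Let $POS\neq\emptyset$ and $NEG$ be finite sets of strings of length at most $n$, where $n\ge1$. Suppose that some mixture accepts $\langle S\rangle$ for all $S\in POS$ and for no $S\in NEG$. Then a single PSSM of length at most $4n|POS|$ does the same.

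(Proof) If the mixture accepts the all-zero sequence, then $NEG$ is empty and the claim is trivial. Otherwise each $S\in POS$ has $m_S\ge1$ nonzero letters. We build a detector with one column for each letter of $0^nS0^n$. A column for a nonzero letter gives $1/m_S$ to that letter and 0 to the others. A column for the letter 0 gives 0 to that letter and $-1$ to the others. The detector scores 1 on an exact match, less than 1 otherwise, and 0 on the all-zero word.

Concatenate the detectors with $n$ zero columns between them, and let $\Theta=1$. The nonzero letters of an example meet at most one detector at a time. Hence an example is accepted exactly when its flanked sequence is a translate of $\langle S\rangle$ for some $S\in POS$. □

**Proposition 2.** Given an integer mixture and $L$, one can decide whether an equivalent single PSSM of length $L$ exists. Hence the yes-instances of Problem 1 are recursively enumerable.

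(Proof) By linear programming, list the subsets of $\Sigma^L$ on which some PSSM reaches its threshold. For every mixture, the set of $S$ with $\langle S\rangle$ accepted is a regular language. Each candidate can therefore be compared with the input. □

**Theorem 1.** Fix $\Sigma$ and $N\ge2$. No algorithm distinguishes the following two cases for a given mixture of $N$ integer PSSMs:

- it is equivalent to a single PSSM;
- it is equivalent to no mixture of fewer than $N$ PSSMs.

In particular, Problem 1 is undecidable for $N=2$ and $\Sigma=\{0,1\}$.

(Proof) We reduce from a halting problem. Theorem 2 in Section 3 turns a machine into a mixture over $\{0,1\}$. This mixture is in the first case if the machine halts, and in the second case otherwise. For a larger alphabet, give every additional letter the scores of 0. The first case is preserved by extending the single PSSM in the same way. The second case is preserved by restricting any equivalent mixture to $\{0,1\}$. □

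**Corollary 1.** For mixtures of $N\ge2$ integer PSSMs, no algorithm approximates the least number of PSSMs in an equivalent mixture within a factor smaller than $N$.

**Corollary 2.** Let $N\ge2$ and let $\varphi$ be a computable function. There is a mixture of $N$ integer PSSMs over $\{0,1\}$, of some length $\ell$, with the following property. It is equivalent to a single PSSM, but every equivalent mixture of fewer than $N$ PSSMs has length greater than $\varphi(\ell)$.

(Proof) Suppose not. By Theorem 2, a machine that halts after $H\ge3$ steps would satisfy $(H-2)p<\varphi(3p)$, where $p$ is computable from the machine. This would decide halting. □

Theorem 1 and its corollaries remain true if equivalence refers to all sequences, or to all circular strings read as periodic sequences. Indeed, Theorem 2(a) gives agreement on all sequences. Conversely, if $\langle S\rangle$ distinguishes two mixtures of length at most $L$, so does the circular string $S0^L$, which has the same windows.

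## 3 Deriving a Mixture of PSSMs from a Machine

We use the following form of counter machine. A *machine* has a finite set $Q$ of states. Every state has a *sweep rule* in $Q\times\mathbb N$, and some states also have a *turn rule* in $Q\times\mathbb N$. A configuration is a triple $(q,c,e)\in Q\times\mathbb N\times\mathbb N$, and the initial one is $(q_0,0,0)$.

- If $c>0$ and the sweep rule of $q$ is $(q',w)$, the next configuration is $(q',c-1,e+w)$.
- If $c=0$ and $q$ has a turn rule $(q',w)$, the next configuration is $(q',e+w,0)$.
- If $c=0$ and $q$ has no turn rule, the machine halts.

Halting is undecidable for two-counter programs started with empty counters [12], and our machines simulate these programs. Represent counter values $i,j$ by $c=2^i3^j$ and $e=0$; the first turn creates $c=1$. A series of sweeps followed by a turn can multiply $c$ by 2 or 3. It can preserve $c$ while recording its residue modulo 2 or 3 in the state. Using a cycle of states, it can also divide a multiple of 2 or 3 by that number. Thus halting is undecidable for our machines.

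We first express the running time of a machine by linear constraints.

**Lemma 1.** From a machine $M$ one can compute a vector $\xi^*\in\{0,1\}^n$ and a nonempty rational polytope $\Pi\subseteq[0,1]^n\times[0,1]^n$ with the following property. For every $T$, the machine runs for at least $T$ steps if and only if there is a *path of length $T$*, that is, vectors $\xi_0=\xi^*,\xi_1,\dots,\xi_T$ with $(\xi_t,\xi_{t+1})\in\Pi$ for all $t<T$.

(Proof) Let $n=5|Q|$. A vector $\xi$ consists of a tuple $\xi^q=(m,c_1,c_2,e_1,e_2)$ for each state $q$. The *code* of $(q,c,e)$ has $\xi^q=(1,3^{-c},9^{-c},3^{-e},9^{-e})$ and is zero elsewhere. Let $\xi^*$ be the code of $(q_0,0,0)$. Call a tuple a *packet* of mass $m$ if $0\le c_1,c_2,e_1,e_2\le m$.

Let $\Pi$ consist of the pairs $(\xi,\xi')\in[0,1]^{2n}$ for which there are packets $\sigma^q,\tau^q$ satisfying these conditions.

1. Every tuple of $\xi$ and of $\xi'$ satisfies $m-2c_1+c_2\ge0$.
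2. We have $\xi^q=\sigma^q+\tau^q$, with $3c_1\le m$ in $\sigma^q$ and $c_1=c_2=m$ in $\tau^q$. If $q$ has no turn rule, then $\tau^q=0$.
3. The vector $\xi'$ is the sum of the following contributions. If the sweep rule of $q$ is $(q',w)$, then $\sigma^q=(m,c_1,c_2,e_1,e_2)$ contributes $(m,3c_1,9c_2,3^{-w}e_1,9^{-w}e_2)$ to state $q'$. If the turn rule of $q$ is $(q',w)$, then $\tau^q=(m,c_1,c_2,e_1,e_2)$ contributes $(m,3^{-w}e_1,9^{-w}e_2,m,m)$ to state $q'$.

This is a projection of a rational polytope, and it contains the origin. The codes of consecutive configurations form a pair in $\Pi$. Hence a run of $T$ steps gives a path of length $T$.

Conversely, suppose that $M$ halts after exactly $H$ steps and that a path of length $H+1$ exists. Fix packets for each of its steps. We show by induction that, for $t\le H$, the vector $\xi_t$ is the code of the configuration at time $t$. Let $\xi_t$ be the code of $(q,c,e)$. All packets at states other than $q$ vanish at time $t$.

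If $c=0$, then $c_1=m$ in both $\xi_t^q$ and $\tau^q$, and hence in $\sigma^q$. Since $3c_1\le m$ there, $\sigma^q=0$. Thus $q$ has a turn rule, and $\xi_{t+1}$ is the next code.

If $c>0$, then $t+c\le H$. Define
$$\psi_r(m,c_1,c_2,e_1,e_2)=m-2\cdot3^rc_1+9^rc_2,\qquad \Psi_i=\sum_{q'\in Q}\psi_{c-i}(\xi^{q'}_{t+i})\quad(0\le i\le c).$$
We have $\Psi_0=0$, and $\Psi_c\ge0$ by condition 1. Let $i<c$ and $r=c-i$. A sweeping packet adds the same amount to $\Psi_i$ as its contribution adds to $\Psi_{i+1}$. A turning packet of mass $m$ adds $(3^r-1)^2m\ge4\cdot9^{r-1}m$ to $\Psi_i$. Its contribution adds at most $(1+9^{r-1})m\le2\cdot9^{r-1}m$ to $\Psi_{i+1}$. Hence $\Psi_{i+1}\le\Psi_i$, strictly if some turning packet is nonzero. It follows that all these turning packets vanish. In particular $\tau^q=0$ at time $t$, and $\xi_{t+1}$ is the next code.

At time $H$ we have $c=0$, and the first case shows that $q$ has a turn rule. This is a contradiction. □

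The idea of the main construction is as follows. The mixture tests whether two groups of bits agree, which is not a linear test. Linear side conditions force these bits to be followed by a tail whose form depends on the outcome. A long PSSM can try to read the outcome from the tail. However, the two kinds of tail can have the same letter frequency at every position for as long as the machine runs.

**Theorem 2.** From a machine $M$ and $N\ge2$ one can compute an integer $p\ge1$ and a mixture $F$ of $N$ integer PSSMs of length $3p$ over $\{0,1\}$ with the following properties.

(a) If $M$ halts after exactly $H$ steps, then a single PSSM of length at most $(H+3)p$ accepts exactly the same sequences as $F$.

(b) If $M$ runs for at least $T\ge3$ steps, then no mixture of fewer than $N$ PSSMs of length at most $(T-2)p$ is equivalent to $F$.

(Proof) Take $\xi^*$ and $\Pi$ from Lemma 1, and let $D$ be a common denominator of the vertices of $\Pi$. View $u\in\{0,1\}^{nD}$ as $n$ groups of $D$ bits, and let $\bar u\in[0,1]^n$ be the vector of group averages. Let $u^*$ be the unique bit vector whose group averages are $\xi^*$. We write $\mathrm{dist}$ for Hamming distance. The distance to a fixed vector is an affine function of the bits.

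**Cells.** A *cell* is a vector $\gamma=(\lambda,\rho,\alpha,\beta,u,v)$, where $\lambda,\rho,\alpha,\beta$ are bits and $u,v\in\{0,1\}^{nD}$. It is *live* if $\lambda=1$. It is *copying* if $\alpha=\beta$, and *stepping* otherwise. A pair $(\gamma,\gamma')$ is *legal* if $\gamma$ is not live, or if all of the following hold:

- $\alpha'=\alpha$ and $\beta'=\beta$;
- if $\gamma$ is copying, then $u'=v$ and $\rho'=0$;
- if $\gamma$ is stepping, then $(\bar u,\bar v)\in\Pi$ and $\rho'=1-\lambda'$.

Let $\kappa$ be the number of bits in a pair of cells. For each illegal pair $w$, introduce $\kappa-1$ *slack bits* and the equation
$$\mathrm{dist}\big((\gamma,\gamma'),w\big)-1=\text{the sum of the slack bits of }w.\tag{1}$$
The equations (1) have a solution exactly when $(\gamma,\gamma')$ is legal. In a uniformly random solution, each slack bit of $w$ has mean $(\mathrm{dist}((\gamma,\gamma'),w)-1)/(\kappa-1)$. This mean is an affine function of $(\gamma,\gamma')$.

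**Blocks.** Let $I=\{1,\dots,N-1\}\times\{1,\dots,N\}$, and call its elements *tracks*. A block stores one cell and one full set of slack bits for each track. Let $J$ be the total number of these bits, and put $d=2J+5$ and $p=5d$. A *block* has offsets $0,\dots,p-1$, used as follows.

| Offsets | Use |
|---|---|
| $1,2,3$ | frame bits |
| $5,7,\dots,d-2$ | the $J$ stored bits |
| $2d,\ 3d$ | flags |
| all others | unused |

For any sequence $x$ and any $s\in\mathbb Z$, we read $x[s],\dots,x[s+p-1]$ in this way and call it the block at $s$. Let $h(x,s)$ be the number of its frame bits that are 0. The block is *framed* if $h(x,s)=0$. It has *label* $i\in\{1,\dots,N\}$ if, in every track $(r,j)$, its $\alpha$-bit is $[j=i]$. Here $[j=i]$ is 1 if $j=i$ and 0 otherwise.

Consider the following conditions on the blocks at $s$ and $s+p$.

- (E1) In every track, the two cells satisfy (1) with the slack bits of the block at $s$.
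- (E2) Within each of the two blocks, the frame bits and the $\lambda$-bits of all tracks are equal.
- (E3) The block at $s$ has a label. That is, $\alpha_{r,j}=\alpha_{1,j}$ for all $r,j$, and $\sum_j\alpha_{1,j}=1$.

These are affine equations $\varepsilon_1=0,\varepsilon_2=0,\dots$ with integer coefficients. Take an integer $K$ larger than every possible $|\varepsilon_i|$, and let $E(x,s)=\sum_iK^i\varepsilon_i$. Then $E(x,s)=0$ exactly when (E1)–(E3) hold.

**The mixture.** Take an integer $\Lambda>\max|E|$ and define
$$B(x,s)=-\Lambda^2h(x,s)+\Lambda E(x,s)-E(x,s+p).$$
If $h(x,s)>0$, then $B(x,s)<0$. If $h(x,s)=0$ and $E(x,s)\neq0$, then $B(x,s)$ has the sign of $E(x,s)$. If both vanish, then $B(x,s)=-E(x,s+p)$.

For the block at $s$, let $U(x,s)$ be the number of flags equal to 0 plus the sum of $\mathrm{dist}(u,u^*)$ over all tracks. Take an integer $\Lambda_1>\max U$ and put
$$A=\Lambda_1B-U.$$
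Thus $A>0$ exactly when $B>0$, and $A=0$ exactly when $B=U=0$.

Let $V^i(x,s)$ count, over all tracks $(r,j)$ of the block at $s$, the $\alpha$-bits and $\beta$-bits that differ from $[j=i]$. The mixture $F$ consists of
$$f^i=(2|I|+1)A-V^i\qquad(i=1,\dots,N)$$
with threshold 0. Each $f^i$ is an integer affine function of $3p$ consecutive bits. Since $A=0$ implies (E3), we obtain:

> $(*)$ $F$ accepts $x$ if and only if there is an $s$ such that either $A(x,s)>0$, or $A(x,s)=0$ and all cells of the block at $s$ are copying.

**First we show (a).** Put $T=H+1$, so that there is no path of length $T$. Consider the affine subspace
$$W=\{(\eta_t,\zeta_t)_{0\le t<T}\in\mathbb R^{2nT}:\ \eta_0=\xi^*,\ \eta_{t+1}=\zeta_t\text{ for }t<T-1\}.$$
It is disjoint from the compact convex set $\Pi^T$, so a hyperplane separates them strictly. An affine function that is bounded on one side on $W$ is constant on $W$. Hence there is an affine function $G_0$ that is zero on $W$ and negative on $\Pi^T$. Scale it so that $|G_0|<1/|I|$ on $[0,1]^{2nT}$.

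Given $x$ and $s$, call the block at $s+tp$ *block $t$*, and write $u_t,v_t$ for its entries in a given track. Define
$$R_t=1-(\text{the }\lambda\text{-bit of track }(1,1)\text{ in block }t)-2\,(\text{the sum of the }\rho\text{-bits in block }t).$$
Then $|R_t|\le2|I|$. With $C=2|I|+2$, define
$$G(x,s)=\sum_{\text{tracks}}G_0\big((\bar u_t,\bar v_t)_{t<T}\big)+\sum_{t=1}^{T-1}C^{\,T-t}R_t.$$
Take $\Lambda_2>\max|G|$, and let $g=\Lambda_2A+G$ with threshold 0. This is a PSSM of length $\max(3,T)\,p\le(H+3)p$.

If $A(x,s)>0$ for some $s$, then both $g$ and $F$ accept $x$. Assume therefore that $A\le0$, and hence $B\le0$, at all positions of $x$. Positions with $A<0$ are accepted by neither. By $(*)$, it remains to prove that, when $A(x,s)=0$, we have $G(x,s)\ge0$ exactly when all cells of block 0 are copying.

Let $\theta\in\{1,2,\dots,\infty\}$ be the index of the first unframed block. We claim that $E(x,s+tp)=0$ for all $t<\theta$. For $t=0$, this follows from $B(x,s)=0$. Suppose that it holds for $t-1$, where $t<\theta$. Then $B(x,s+(t-1)p)\le0$ gives $E(x,s+tp)\ge0$. Since block $t$ is framed, $B(x,s+tp)\le0$ gives $E(x,s+tp)\le0$. This proves the claim.

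Consequently, for $t<\theta$, the cells of block $t$ are live and form legal pairs with the cells of block $t+1$. Each track keeps its values of $\alpha$ and $\beta$, and $R_t=0$ for $1\le t<\theta$. There are two cases.

- Suppose $\theta\ge T$. Then the second sum in $G$ vanishes. Since $U(x,s)=0$, every track has $u_0=u^*$. A copying track therefore gives a point of $W$, and a stepping track gives a point of $\Pi^T$. So $G=0$ if all tracks are copying, and $G<0$ otherwise.
- Suppose $\theta<T$. By (E2), no cell of block $\theta$ is live. Its $\rho$-bit is 1 exactly in the stepping tracks. So $R_\theta=1$ if all tracks are copying, and $R_\theta\le-1$ otherwise. The other terms of $G$ have total absolute value less than
$$1+(C-2)\sum_{k=1}^{T-\theta-1}C^k\le C^{T-\theta}.$$
Hence $G$ has the sign of $R_\theta$.

This proves (a).

**Next we show (b).** Fix a path $\xi_0,\dots,\xi_T$. A *chain* is a list of cells $\gamma_0,\dots,\gamma_T$, each with a set of slack bits, such that:

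- $\gamma_0,\dots,\gamma_{T-1}$ are live, $\gamma_T$ is not live, and $u_0=u^*$;
- for $t\le T$, the slack bits of $\gamma_t$ solve (1) for $(\gamma_t,\gamma_{t+1})$, where $\gamma_{T+1}$ is the all-zero cell.

The bits $\alpha$ and $\beta$ are constant along a chain, so each chain is copying or stepping.

Draw a uniform bit $b$. We define two random chains, both with $\alpha=b$.

- The copying chain $Y$ has $\beta=b$ and all $\rho_t=0$. For $t\le T$, each bit in the $k$-th group of $u_t$ is independently 1 with probability equal to the $k$-th coordinate of $\xi_t$. We put $v_t=u_{t+1}$ for $t<T$, and $v_T=0$.
- The stepping chain $Z$ has $\beta=1-b$, $\rho_t=0$ for $t<T$, and $\rho_T=1$. For $t<T$, draw a random vertex of $\Pi$ with mean $(\xi_t,\xi_{t+1})$. Then draw $(u_t,v_t)$ uniformly among the bit vectors whose group averages form that vertex. We put $u_T=v_T=0$.

In both chains, the slack bits are uniformly random solutions of (1). Since $\xi^*$ is a 0/1 vector, both have $u_0=u^*$ with probability 1. Each bit of $\gamma_0,\dots,\gamma_{T-1}$ has the same mean in $Y$ as in $Z$. The conditional means of the slack bits are affine in the cells, so:

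> $(**)$ Every cell bit and slack bit with index $t\le T-2$ has the same mean in $Y$ and $Z$.

A *test sequence* with label $i$ is formed as follows. For every track $(r,j)$, choose a chain with $\alpha=[j=i]$. For $0\le t\le T$, write the $t$-th entries of these chains into the block at $tp$. Set the frame bits of the blocks at $0,p,\dots,(T-1)p$ to 1. Set the two positions in $\Phi=\{2d,3d\}$ to 1. All other positions are 0.

Call a position *free* if its residue modulo $p$ is at least $d$. A *spoiled* sequence is obtained from a test sequence either by erasing both 1s in $\Phi$, or by moving one of them to a free position outside $\Phi$. All test sequences and spoiled sequences are translates of flanked strings.

In any of these sequences, the stored bits lie between zeros, and the free positions contain at most two 1s in total. The offsets $0$, $4$ and $d-1$ of the blocks at multiples of $p$ hold zeros. Hence the word 111 occurs only at the $T$ intended frames, and $B<0$ outside $\{0,p,\dots,(T-1)p\}$. Moreover, $E$ vanishes at $0,p,\dots,Tp$, so $B=0$ at the remaining positions. In a spoiled sequence, no block at a multiple of $p$ has both flags equal to 1. In a test sequence, only the block at 0 does. By $(*)$, $F$ rejects every spoiled sequence, and it accepts a test sequence exactly when all its chains are copying. We call the accepted test sequences *positive*.

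Suppose that $g^1,\dots,g^{N-1}$, of length $L\le(T-2)p$ and with threshold $\Theta$, form a mixture equivalent to $F$. (A smaller mixture can be filled up by repetition.) Let $X_r$ be the set of positive test sequences accepted by $g^r$. We derive a contradiction in four steps.

*Step 1. If $x$ is positive and $g^r(x,s)\ge\Theta$, then the window at $s$ ends before position $(T-1)p$.*

The window meets $\Phi$, since otherwise it also occurs in a spoiled sequence. Hence $s\le3d<p$, and the claim follows from $L\le(T-2)p$.

*Step 2. Each $g^r$ accepts all members of $X_r$ at one common position.*

For every $k\ne0$, there is a $\phi\in\Phi$ such that $\phi+k$ is free and outside $\Phi$. For $k=d$ take $\phi=3d$, and for $k=-d$ take $\phi=2d$. For any other $k$, neither $2d+k$ nor $3d+k$ lies in $\Phi$. One of them is free, because two non-free positions never differ by $d$.

Suppose that $g^r(x,s)\ge\Theta$ and $g^r(x',s+k)\ge\Theta$, where $x,x'$ are positive and $k\ne0$. Choose $\phi$ as above for $k$, and $\phi'$ for $-k$. Obtain $y$ from $x$ by moving the 1 at $\phi$ to $\phi'-k$. Obtain $y'$ from $x'$ by moving the 1 at $\phi'$ to $\phi+k$. Both sequences are spoiled. For every position $t$, the pair $(y[t],y'[t+k])$ equals $(x[t],x'[t+k])$ up to order. Therefore
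$$g^r(y,s)+g^r(y',s+k)=g^r(x,s)+g^r(x',s+k)\ge2\Theta.$$
So a spoiled sequence is accepted, which is impossible.

*Step 3. There is a track $(r,j)$ such that every copying chain occurs in this track of some member of $X_r$.*

Otherwise, choose for every $(r,j)$ a copying chain $Y_{r,j}$ that does not so occur, and let $b_{r,j}$ be its $\alpha$-bit. For $i=1,\dots,N$, form a positive test sequence $x^i$ with label $i$ as follows. In track $(r,j)$, use $Y_{r,j}$ if $b_{r,j}=[j=i]$. Otherwise use any copying chain with $\alpha=[j=i]$.

If $x^i\in X_r$, then $b_{r,j}\neq[j=i]$ for all $j$. This means that $i$ is the unique $j$ with $b_{r,j}=0$. Thus each of the $N-1$ sets $X_r$ contains at most one of $x^1,\dots,x^N$. One of these positive sequences is then rejected, a contradiction.

*Step 4. Averaging.*

Take $(r,j)$ from Step 3 and the common position $s$ from Step 2. For each copying chain, fix a member of $X_r$ that has it in track $(r,j)$. Draw $b,Y,Z$ as above, and let $x$ be the member fixed for $Y$. Obtain $z$ from $x$ by replacing $Y$ with $Z$ in track $(r,j)$.

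The $\alpha$-bit is unchanged, so $z$ is a test sequence. It has a stepping chain, so $F$ rejects it. Hence $g^r(z,s)<\Theta\le g^r(x,s)$ with probability 1.

On the other hand, $x$ and $z$ agree outside track $(r,j)$. By $(**)$, we have $\mathbb E\,x[t]=\mathbb E\,z[t]$ at every position $t<(T-1)p$. By Step 1, these positions include the whole window at $s$. Since the score is affine, $\mathbb E\,g^r(x,s)=\mathbb E\,g^r(z,s)$. This contradiction proves (b). □

## 4 Concluding Remarks

We have shown that, when the motif length is free, it is undecidable whether two PSSMs can be merged, and that the number of PSSMs needed admits no nontrivial approximation. Theorem 2 also locates the least length of the merged matrix: for a machine that halts after $H\ge3$ steps, it lies between $(H-2)p$ and $(H+3)p$. Our matrices are long and have very large entries, and the results concern exact equivalence. We do not know whether merging is decidable when the entries of the given matrices are bounded by a constant. We also leave open the case of position non-specific matrices, such as the hydropathic indices considered in [1].

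The closest earlier work is [1], from which we take the model. For threshold classifiers without a sliding window, Megiddo [11] and Blum and Rivest [3] proved that fitting two halfspaces is NP-hard. Khot and Saket [10] and Ghoshal and Saket [6] proved strong inapproximability results. Hegedűs and Megiddo [7] studied the hardness of recognizing linearly separable Boolean functions. All of these problems are decidable, because the dimension is given. We know of no earlier undecidability result for merging PSSMs. In the language of symbolic dynamics, we have shown that one cannot decide whether a binary one-dimensional shift of finite type defined by two sliding linear inequalities can be defined by one. Jalonen and Kari [9] proved a different question about such shifts, a restricted form of conjugacy, to be undecidable.

Several ingredients of the proof are standard. Steps 2 and 4 are forms of the summability argument of threshold logic [5]. Hiding a bit in the pair $(\alpha,\beta)$ is two-party secret sharing, as used in private circuits [8]. Slack variables, and the combination of equations by rapidly growing weights, come from integer programming. The relation $\Pi$ is a linear-constraint loop in the sense of the survey [2]. Termination of such loops over the reals from *all* initial states was recently shown to be decidable [13, 14]. Lemma 1 concerns one given initial state; it serves only as a tool here, and we claim no priority for it.
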